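# Query Complexity of Attacks on Nearest Neighbors: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Głuch and Urbanke measure the security of a learning algorithm by the number of label queries needed to come close to the best white-box attack. Through an entropy bound, they show that for the nearest neighbor rule on two parallel intervals this number is at least linear in the sample size. We give a short, self-contained proof of this theorem, including the entropy bound. It uses one configuration of two training points and one application of McDiarmid's inequality. It works for every distance between the intervals and for a sample of fixed size. A separate short argument shows that, for distant intervals, reaching any prescribed fraction of the white-box risk requires linearly many queries.

## 1 Introduction

An accurate classifier can often be fooled by moving its inputs slightly (Szegedy et al., 2014). How easily this is done depends on what the attacker knows. A white-box attacker is handed the classifier, whereas a black-box attacker must learn about it by requesting labels. Głuch and Urbanke (2021), cited below as [GU], interpolate between the two. They define the **query complexity** (QC) as the number of labels needed to achieve a given fraction of the white-box adversarial risk.

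Their central lower bound concerns the 1-nearest neighbor rule (1-NN), trained on $2m$ points from two parallel intervals. They prove that its QC is $\Omega(m)$ (their Theorem 2), by way of a general entropy bound (their Theorem 1). The proof estimates two quantities separately: the risk caused by a fixed perturbation, and the white-box risk. Both estimates must be accurate enough for a gap to remain between them, and this takes many pages. We know of no other proof. Our question is:

<p align="center"><i>Can one show that the two risks differ without estimating either of them?</i></p>

One can. Their difference is the mass of the points that could have been attacked but that the perturbation moved to the wrong place. To bound it from below, it is enough to find one local reason for such a miss.

The method is closest to that of Frieze and Pegden (2017). They separate the growth constants of Euclidean optimization problems by finding a local configuration on which the problems differ. McDiarmid's inequality then supplies linearly many copies of it (their Observation 3.1). We borrow this scheme, and let the orientation of the configuration depend on the perturbation. Query bounds for attackers were also studied by Ashtiani et al. (2020), whose attacker must succeed wherever success is possible. Wang et al. (2018) study the robustness of nearest neighbor rules, with guarantees that do not involve a query budget.

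**Our contributions.** We prove Theorems 1 and 2 of [GU] from the definitions, citing only McDiarmid's inequality. The new ingredient is a two-point configuration that defeats any given displacement of a test point. It also removes the assumption that the intervals are far apart, as well as the passage to a Poisson number of samples. As a complement, we show that for distant intervals the approximation constant can be any fixed positive number. The other results of [GU], such as those on quadratic networks, are not revisited.

**Organization of the paper.** Section 2 recalls the model, and Section 3 reduces the problem to a single perturbation. Section 4 states the main theorem and Section 5 the complement. Section 6 compares the two proofs, and Section 7 concludes. All proofs are in the appendix. Appendices A and B contain the whole proof of the main theorem.

## 2 Query-bounded adversaries

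The definitions are those of [GU]. A *task* $T$ consists of a distribution $\mathcal D$ on $\mathbb R^d$ and a ground truth $h:\mathbb R^d\to\{-1,1\}$. We write $B_\epsilon(x)$ for the closed Euclidean ball of radius $\epsilon$ around $x$. An *$\epsilon$-perturbation* is a map $p:\mathbb R^d\to\mathbb R^d$ with $p(x)\in B_\epsilon(x)$ for all $x$. All maps are measurable, and $\log$ has base 2.

**Definition 1 (Adversarial risk).** A point $x$ is *vulnerable* for a classifier $f$ if $f(w)\ne h(x)$ for some $w\in B_\epsilon(x)$. For $X\sim\mathcal D$ and an $\epsilon$-perturbation $p$, put
$$AR(f,\epsilon):=\mathbb P[X\text{ is vulnerable}],\qquad AR(f,p):=\mathbb P[f(p(X))\neq h(X)].$$

We say that $p$ *misses* $x$ if $x$ is vulnerable but $f(p(x))=h(x)$. Every point on which $p$ causes an error is vulnerable, so
$$AR(f,\epsilon)-AR(f,p)=\mathbb P[p\text{ misses }X].\tag{1}$$

**Definition 2 (Query complexity).** A *$q$-bounded adversary* is a deterministic procedure that adaptively evaluates $f$ at no more than $q$ points and then outputs an $\epsilon$-perturbation $p$. Let $f$ be produced by a possibly randomized learner $\mathrm{ALG}$ from $n$ independent labeled samples. Then $QC(\mathrm{ALG},T,n,\epsilon,\alpha,\kappa)$ is the least $q$ for which some $q$-bounded adversary achieves
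$$AR(f,p)\ge\alpha\,AR(f,\epsilon)$$
with probability at least $1-\kappa$. We call $\alpha$ the *approximation constant*.

**Summary:** The adversary may depend on the task and on the learner. Its only information about the training set comes from the answers to its queries.

## 3 Few queries lead to few perturbations

An adversary that receives $q$ bits chooses its output from a fixed list of at most $2^q$ perturbations. If each perturbation is rarely successful, the list must be long.

**Theorem 1 (Reduction; [GU, Theorem 1]).** *In the setting of Definition 2, for all $\alpha\in[0,1]$ and $\kappa\in[0,1)$,*
$$QC(\mathrm{ALG},T,n,\epsilon,\alpha,\kappa)\ \ge\ \log\frac{1-\kappa}{\sup_p\mathbb P_f\big[AR(f,p)\ge\alpha\,AR(f,\epsilon)\big]},$$
*where $p$ ranges over fixed $\epsilon$-perturbations.*

**Remark 1.** In [GU], $AR(f,p)$ appears in this bound as the mass of $p^{-1}(\{f\ne h\})$. Their proof identifies the two quantities, which agree when $\epsilon$-perturbations preserve the ground truth. Our proof is their decision-tree argument, with a union bound replacing the entropy calculation.

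**Summary:** For a linear lower bound, it suffices to show that each fixed perturbation succeeds with exponentially small probability.

## 4 Entropy due to two points – the 1-NN algorithm

Consider a test point that a fixed perturbation does not move to the right. Suppose that there are only two training points nearby, one from each class. Near the test point, the decision boundary is then their perpendicular bisector.

We can place the two points so that this line cuts a small cap from the **right half** of the ball of allowed perturbations. The test point is then vulnerable, and the perturbation misses it. If the perturbation does move the point to the right, we use the mirror image. In either case the configuration has probability bounded below independently of $m$.

### 4.1 1-NN – the linear lower bound

For $m\in\mathbb N$ and $z>0$, let
$$L_-:=[0,m]\times\{0\},\qquad L_+:=[0,m]\times\{z\}.$$
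In the task $T_{\mathrm{intervals}}(z)$, the distribution $\mathcal D$ is uniform on $L_-\cup L_+$, and $h=\pm1$ on $L_\pm$. The 1-NN rule returns the label of a closest training point. The way ties are broken plays no role.

**Theorem 2.** *For every $z>0$ there are $\lambda(z)\in(0,1)$ and $c(z)>0$ such that, for all $m\ge5z$ and $\kappa\in[0,1)$,*
$$QC\big(1\text{-NN},T_{\mathrm{intervals}}(z),2m,z/10,1-\lambda(z),\kappa\big)\ \ge\ c(z)\,m-\log\frac1{1-\kappa}.$$

Theorem 2 of [GU] is the case $\kappa=0.1$ and $z=\Omega(1)$. In their proof too, the constant in front of $m$ depends on $z$.

**Summary:** With overwhelming probability, a fixed perturbation misses a constant fraction of the data. Coming close to the white-box risk therefore costs $\Omega(m)$ queries.

## 5 Distant intervals – every approximation constant

The constant $1-\lambda(z)$ in our proof of Theorem 2 is close to 1. The statement in [GU] leaves $\lambda$ unspecified, but their estimates carry more information for large $z$: they compare two thresholds whose ratio can approach $3/4$ from above. The next theorem covers this regime too. It also includes the constant $1/2$ from their basic definition of the QC.

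**Theorem 3.** *Let $\alpha\in(0,1]$ and $z\ge2\cdot10^5/\alpha^2$. There are $c>0$ and $m_0$, depending only on $\alpha$ and $z$, such that for all $m\ge m_0$ and $\kappa\in[0,1)$,*
$$QC\big(1\text{-NN},T_{\mathrm{intervals}}(z),2m,z/10,\alpha,\kappa\big)\ \ge\ c\,m-\log\frac2{1-\kappa}.$$

To succeed at a point, a fixed perturbation needs a gap of length $4z/\sqrt5$ in the sample at one prescribed position. A white-box attacker can use a slightly longer gap at any of $\Omega(\sqrt z)$ positions. This gap length and the factor $\sqrt z$ both occur in the calculations of [GU]. We obtain the comparison by counting disjoint events.

**Summary:** For any fixed fraction of the white-box risk, sufficiently distant intervals force $\Omega(m)$ queries.

## 6 Discussion

The proof of Theorem 2 in [GU] has four parts:

1. The sample is replaced by two Poisson processes.
2. The risk of a fixed perturbation is bounded above. This uses parabolic envelopes of the error set, Erlang densities, a grouping of the gaps into residue classes, and a conditional Chernoff argument.
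3. The white-box risk is bounded below, using shifted parabolas and a second Chernoff argument.
4. An integral is estimated to show that the two bounds separate for large $z$.

Working with the difference (1) makes all four unnecessary. The geometry reduces to the sign of an affine function at two points. The probability reduces to one multinomial term and one bounded-differences estimate.

Our constants are small, and we have not optimized them. Some dependence on $z$ is unavoidable. Suppose that $z\ge2m$ and that both labels occur in the sample. A perturbed point is then within $m+z/10\le0.6z$ of a sample of its own class, and at least $0.9z$ from the other class. No point is vulnerable, so no queries are needed.

## 7 Conclusions and takeaways

The linear lower bound for 1-NN rests on two facts. Whichever way a point is moved, some local arrangement of the training data makes that move wrong and another move right. Also, one training point affects such arrangements only in a bounded region. Neither fact requires knowing the size of the adversarial risk, so the argument may be useful for other local learners. Remark 2 extends it to $K$-NN.

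## A Omitted proofs – the reduction

**Proof of Theorem 1.** Let $\beta$ be the supremum in the statement. A $q$-bounded adversary is a binary decision tree of depth at most $q$, so it has at most $2^q$ possible outputs. If it succeeds on $f$, then one of these fixed perturbations satisfies $AR(f,p)\ge\alpha\,AR(f,\epsilon)$. By the union bound, success with probability at least $1-\kappa$ forces $1-\kappa\le2^q\beta$. ∎

## B Omitted proofs – 1-NN

We use the following standard inequality.

**Bounded differences (McDiarmid, 1989).** *Let $Y$ be a function of $n$ independent random variables. Suppose that changing any one of them changes $Y$ by at most $D$. Then, for all $\tau>0$,*
$$\mathbb P[Y\le\mathbb EY-\tau]\le\exp\left(-\frac{2\tau^2}{nD^2}\right).$$

**Proof of Theorem 2.** Put $\epsilon:=z/10$ and fix an $\epsilon$-perturbation $p$. Let $f$ be the 1-NN classifier of $2m$ independent samples. Let $J:=[11\epsilon,m-11\epsilon]$. Since $m\ge50\epsilon$, the length of $J$ is at least $m/2$.

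**Two points that force a miss.** For $t\in J$ let $x_t:=(t,z)$. We use local coordinates in which $(u,v)$ stands for the point $(t+\sigma\epsilon u,\ z-\epsilon v)$. Here $\sigma=-1$ if $p$ increases the first coordinate of $x_t$, and $\sigma=1$ otherwise. This change of coordinates is a similarity, so it preserves nearest neighbors. In these coordinates:

- $L_+$ lies on $v=0$, and $L_-$ lies on $v=10$;
- $B_\epsilon(x_t)$ is the unit disc;
- $p(x_t)$ is a point of this disc with $u\le0$.

Let $G_t$ be the event that the strip $|u|\le11$ contains exactly two samples, and that they have the form
$$s_+=(-a,0),\quad a\in[8.7,\,8.9],\qquad\qquad s_-=(b,10),\quad b\in[0,1].$$

Suppose that $G_t$ holds, and let $w=(u,v)$ lie in the unit disc. Then $w$ is within $9.9$ of $s_+$, and farther than $10$ from every sample outside the strip. Its nearest sample is therefore $s_+$ or $s_-$, according to the sign of
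$$\|w-s_+\|^2-\|w-s_-\|^2=2(a+b)u+20v+a^2-b^2-100.\tag{2}$$

- If $u\le0$, then (2) is at most $20+8.9^2-100=-0.79$. Hence $f(p(x_t))=+1$.
- At $w=(0.6,0.8)$, (2) is at least $1.2\cdot8.7+16+8.7^2-1-100=1.13$. Hence $f(w)=-1$, and $x_t$ is vulnerable.

Thus $G_t$ implies that $p$ misses $x_t$.

**Lower-bounding the missed mass.** The segments allowed for $s_+$ and $s_-$ have $\mathcal D$-mass $0.2\epsilon/(2m)$ and $\epsilon/(2m)$. The strip has mass $22\epsilon/m\le1/2$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$,
$$\mathbb P[G_t]=2m(2m-1)\cdot\frac{0.2\epsilon}{2m}\cdot\frac{\epsilon}{2m}\left(1-\frac{22\epsilon}{m}\right)^{2m-2}\ \ge\ \frac{\epsilon^2e^{-88\epsilon}}{10}=:\delta\in(0,1).$$

Let $Y:=\int_J\mathbf 1[G_t]\,dt$, so that $\mathbb EY\ge\delta m/2$. Replacing one sample can affect $G_t$ only if $t$ is within $11\epsilon$ of its old or its new first coordinate. So $Y$ changes by at most $44\epsilon$, and bounded differences gives
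$$\mathbb P[Y\le\delta m/4]\le e^{-cm},\qquad c:=\Big(\frac{\delta}{176\,\epsilon}\Big)^2.$$

**Lower-bounding the QC.** Put $\lambda:=\delta/8$. If $Y>\delta m/4$, then by (1),
$$AR(f,\epsilon)-AR(f,p)\ \ge\ \frac{Y}{2m}\ >\ \lambda\ \ge\ \lambda\,AR(f,\epsilon).$$
Hence $\mathbb P[AR(f,p)\ge(1-\lambda)AR(f,\epsilon)]\le e^{-cm}\le 2^{-cm}$. The constants $\lambda$ and $c$ depend only on $z$, so Theorem 1 finishes the proof. ∎

**Remark 2 ($K$-NN).** The same proof applies to $K$-NN for fixed $K$ and large $m$, with constants depending on $z$ and $K$. Replace $11$ by $13$, and let $G_t$ require exactly $2K$ samples in the strip, with $K$ in each of the two segments.

These samples are within $12$ of every point of the unit disc, and all other samples are farther than $12$. By (2), the $K$ nearest samples are all positive at $p(x_t)$ and all negative at $(0.6,0.8)$. Finally, $\mathbb P[G_t]$ does not depend on $t$ or $p$, and it tends to $(0.2\epsilon^2)^Ke^{-52\epsilon}/(K!)^2>0$ as $m\to\infty$.

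## C Omitted proofs – distant intervals

**Proof of Theorem 3.** We keep $\epsilon$, $p$, $f$, $J$ and $x_t$ from Appendix B, but work in the original coordinates. The *position* of a point is its first coordinate. The assumption on $z$ gives $\alpha\sqrt\epsilon\ge140$. Put $r:=\sqrt{80}\,\epsilon$ and $s:=r+2$.

A subset of $L_-\cup L_+$ of length $\ell$ contains no sample with probability $(1-\ell/(2m))^{2m}$. This tends to $e^{-\ell}$ as $m\to\infty$.

**Upper-bounding the success of $p$.** For $t\in J$, let $H_t$ be the event that no positive sample has position at distance less than $r$ from the position of $p(x_t)$. Then $\mathbb P[H_t]\to e^{-2r}$.

If $H_t$ fails, some positive sample is at distance less than $\sqrt{r^2+\epsilon^2}=9\epsilon$ from $p(x_t)$. Every negative sample is at distance at least $9\epsilon$. So $f(p(x_t))=-1$ implies $H_t$.

**Lower-bounding vulnerability.** For integers $0\le j\le\sqrt\epsilon$, let $A_{t,j}$ be the event that

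1. no positive sample has position in $[t+j-s,\ t+j+s]$;
2. some positive sample has position in $[t+j-s-1,\ t+j-s)$;
3. some negative sample has position in $[t+j,\ t+j+1]$.

The point $w:=(t+j,\ 9\epsilon+1)$ lies in $B_\epsilon(x_t)$, because $j^2+(\epsilon-1)^2\le\epsilon^2$. On $A_{t,j}$, its squared distance to some negative sample is at most
$$1+(9\epsilon+1)^2=81\epsilon^2+18\epsilon+2.$$
Its squared distance to every positive sample is at least
$$s^2+(\epsilon-1)^2>81\epsilon^2+33\epsilon+5.$$
So $f(w)=-1$. It follows that $x_t$ is vulnerable on $A_t:=\bigcup_jA_{t,j}$.

For $j<j'$, the interval in condition 2 for $j'$ lies inside the interval in condition 1 for $j$, since $1\le j'-j\le2s$. The events $A_{t,j}$ are therefore disjoint, and there are more than $\sqrt\epsilon$ of them. By inclusion–exclusion over conditions 2 and 3,
$$\mathbb P[A_{t,j}]\to e^{-2r-4}(1-e^{-1})^2>\frac{e^{-2r}}{140}.$$
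Thus $\alpha\mathbb P[A_t]-\mathbb P[H_t]$, which does not depend on $t$ or $p$, has a positive limit.

**Lower-bounding the QC.** Let
$$Z:=\int_J\big(\alpha\mathbf 1[A_t]-\mathbf 1[H_t]\big)\,dt.$$
By the above, there are $\gamma>0$ and $m_0$, depending only on $\alpha$ and $z$, such that $\mathbb EZ\ge2\gamma m$ and $\gamma m\ge22\epsilon$ for all $m\ge m_0$.

Both $A_t$ and $H_t$ depend only on samples with position within $11\epsilon$ of $t$. Replacing one sample therefore changes $Z$ by at most $88\epsilon$, and bounded differences gives
$$\mathbb P[Z\le\gamma m]\le e^{-cm},\qquad c:=\Big(\frac{\gamma}{88\,\epsilon}\Big)^2.$$

Write $|\cdot|$ for length. If $Z>\gamma m$, then
$$\big|\{x\in L_+:f(p(x))\ne h(x)\}\big|\ \le\ 22\epsilon+\int_J\mathbf 1[H_t]\,dt\ <\ \alpha\int_J\mathbf 1[A_t]\,dt\ \le\ \alpha\,\big|\{x\in L_+:x\text{ is vulnerable}\}\big|.$$

The reflection that exchanges the two classes gives the same strict inequality on $L_-$, with the same bound on the failure probability. Adding the two inequalities and dividing by $2m$ shows that $AR(f,p)<\alpha\,AR(f,\epsilon)$ with probability at least $1-2e^{-cm}$. Theorem 1 finishes the proof. ∎
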